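# Dueling Bandits with General Tournament Solutions: A Short Proof of the Anytime Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramamohan, Rajkumar and Agarwal gave an $O(\ln T)$ anytime regret bound for UCB-TS, a dueling bandit algorithm that can target any tournament solution. Their proof imports its probabilistic step from the analysis of RUCB. We give a short, complete proof in which that step is one application of Ville's inequality, and we obtain a smaller additive constant. The published statement omits a rounding of at most one comparison per pair of arms, and we show by example that it can fail without it. We prove the rounded bound under exactly the original hypotheses. We also prove the published inequality unchanged for exploration parameters $\alpha\le1$, for margins at most $0.485$, and, without either restriction, for all four algorithms of the original paper.

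## 1 Introduction

In a stochastic dueling bandit problem, a learner repeatedly compares two of $K$ arms and observes only which one wins [2]; see [5] for a survey. Logarithmic anytime regret bounds were obtained for Condorcet winners in [3] and for the Copeland set in [4]. Ramamohan, Rajkumar and Agarwal [1] extended such bounds to general tournament solutions. Their main theorem [1, Theorem 8] covers every instance of their UCB-TS algorithm whose selection procedure meets two safety conditions.

That proof, the only one we know of, has a counting part and a probabilistic part. The latter says that all the upper confidence bounds (UCBs) are correct after a burn-in period, and it is taken without proof from Zoghi et al. [3, Lemma 1]. The argument there re-indexes the outcomes of each pair by that pair's comparison times. It then takes a union bound over sample sizes, split at the burn-in time, and estimates the resulting infinite series.

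None of these steps is needed. We use one explicit function $M_t$ of the algorithm's counters, which is a supermartingale because $(w+1)+(n-w+1)=n+2$. An incorrect UCB after $t$ trials forces it above $t^{2\alpha-1}/2$, while Ville's inequality keeps it below $K^2/(2\delta)$ for all time. Comparing the two numbers gives the burn-in period. Appendix A contains the whole proof.

The published inequality needs a small correction, so it cannot be proved verbatim in full generality (Section 5). Table 1 summarizes what holds.

| Selection procedure | Restriction | Result | Where |
|---|---|---|---|
| Any safe procedure | None | Rounded bound, smaller additive constant | Theorem 4 |
| Any safe procedure | $\alpha\le1$ | Published bound | Theorem 4 |
| Any safe procedure | Margins $\le0.485$ | Published bound | Theorem 5 |
| The four procedures of [1] | None | Published bound | Corollary 7 |
| One particular safe procedure | $\alpha=4$, margins $\frac12$ | Published bound fails | Proposition 8 |

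Table 1: Summary of results.

The ingredients are classical. Each summand of $M_t$ is Robbins's uniform-mixture martingale for a Bernoulli parameter [6]. Mixtures have been used for bandit confidence sets by Abbasi-Yadkori et al. [7] and, closest to our use, for a Bernoulli stopping rule by Garivier and Kaufmann [8, Theorem 10]. Our counting step is a condensed form of the one in [1, 3], which goes back to [9]. What we add is the observation that Robbins's martingale gives the burn-in exponent $1/(2\alpha-1)$ directly, together with the treatment of the rounding and shorter safety proofs.

## 2 Dueling Bandits, Tournament Solutions, and Regret Measures

The setting and notation follow [1].

**Dueling Bandits.** Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Let $\mathcal P_K$ consist of the matrices $\mathbf P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$ for all $i,j$ and $P_{ij}\ne\frac12$ for $i\ne j$. On trial $t$ the learner chooses arms $i_t,j_t$, possibly equal. Given this choice and the past, $i_t$ wins with probability $P_{i_tj_t}$. The *margin* of a pair is $\Delta_{ij}=|P_{ij}-\frac12|$. We say that $i$ *beats* $j$, written $i\succ j$, if $P_{ij}>\frac12$. Inequalities between matrices are entrywise.

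**Tournament Solutions.** A tournament solution assigns to each $\mathbf P\in\mathcal P_K$ a set of winners $\mathsf S(\mathbf P)\subseteq[K]$ that depends only on the relation $\succ$. Section 4 uses four standard examples [10].

**Definition 1 (Four tournament solutions).**

- The *top cycle* $\mathrm{TC}(\mathbf P)$ is the smallest nonempty set each of whose members beats every nonmember.
- The *uncovered set* $\mathrm{UC}(\mathbf P)$ consists of the arms that no arm covers. Here $i$ *covers* $j$ if $i$ beats $j$ and every arm that $j$ beats.
- The *Banks set* $\mathrm{BA}(\mathbf P)$ consists of the top elements of the inclusion-maximal sets on which $\succ$ is acyclic.
- The *Copeland set* $\mathrm{CO}(\mathbf P)$ consists of the arms that beat the most arms.

**Regret Measures.** Given $\mathsf S$ and $\mathbf P$, a *regret measure* is any symmetric function $r:[K]^2\to[0,1]$ that vanishes on $\mathsf S(\mathbf P)^2$. These are the normalized, symmetric, proper measures of [1]. We write

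$$\mathcal R_T=\sum_{t=1}^T r(i_t,j_t),\qquad \mathcal Q=\{(i,j): i<j,\ (i,j)\notin\mathsf S(\mathbf P)^2\}.$$

## 3 UCB-TS: Regret Bound for General Tournament Solutions

**Algorithm.** UCB-TS [1] takes a parameter $\alpha>\frac12$ and a selection procedure, possibly randomized, that maps a matrix in $\mathbb R_+^{K\times K}$ to a pair of arms. For $i\ne j$, let $N^t_{ij}$ be the number of comparisons of $i$ and $j$ *before* trial $t$, and let $W^t_{ij}$ be the number of these won by $i$. On trial $t$ the algorithm compares the pair that the procedure returns on input $\mathbf U^t$. This matrix has $U^t_{ii}=\frac12$, and $U^t_{ij}=1$ for distinct arms not yet compared. Its remaining entries are given by

$$U^{t+1}_{ij}=\frac{W^{t+1}_{ij}}{n}+\sqrt{\frac{\alpha\ln t}{n}},\qquad n=N^{t+1}_{ij}\ge1 .$$

For such entries,

$$U^{t+1}_{ij}+U^{t+1}_{ji}=1+2\sqrt{\frac{\alpha\ln t}{n}}. \tag{1}$$

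**Regret Analysis.** The first definition restates the hypotheses of [1, Theorem 8]. The second is used only to remove the rounding.

**Definition 2 (Safety conditions).** A procedure is *safe for* $\mathsf S$ if, for every $\mathbf P\in\mathcal P_K$ and every $\mathbf U\ge\mathbf P$, each pair $(i,j)$ that it can return on input $\mathbf U$ satisfies the following.

- *Identical arms:* if $i=j$, then $i\in\mathsf S(\mathbf P)$.
- *Distinct arms:* if $i\ne j$, then $(i,j)\in\mathsf S(\mathbf P)^2$ or $U_{ij}+U_{ji}\ge1+\Delta_{ij}$.

**Definition 3 (Frugal procedure).** A pair of distinct arms $i,j$ is *unresolved* under $\mathbf U$ if $U_{ij}\ge\frac12$ and $U_{ji}\ge\frac12$. A procedure is *frugal* if, whenever $\mathbf U\ge\mathbf P$ for some $\mathbf P\in\mathcal P_K$, every pair of distinct arms that it can return is unresolved.

Put

$$C_0=\Big(\frac{K^2}{\delta}\Big)^{\frac1{2\alpha-1}},\qquad C=\Big(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\Big)^{\frac1{2\alpha-1}}>2^{\frac1{2\alpha-1}}\,C_0 .$$

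Here $C$ is the constant $C(K,\alpha,\delta)$ of [1]. The main result is proved in Appendix A.

**Theorem 4 (Regret bound for UCB-TS).** *Let $\mathsf S$ be a tournament solution, $\mathbf P\in\mathcal P_K$, $r$ a regret measure, $\alpha>\frac12$ and $\delta\in(0,1]$. Run UCB-TS with a procedure that is safe for $\mathsf S$. With probability at least $1-\delta$, for all $T\ge1$ simultaneously,*

$$\mathcal R_T\le C_0+\sum_{(i,j)\in\mathcal Q} r(i,j)\left\lceil\frac{4\alpha\ln T}{\Delta_{ij}^2}\right\rceil. \tag{2}$$

*If $\alpha\le1$, this implies the bound published in [1], namely*

$$\mathcal R_T\le C+4\alpha(\ln T)\sum_{(i,j)\in\mathcal Q}\frac{r(i,j)}{\Delta_{ij}^2}. \tag{3}$$

At the value $\alpha=0.51$ used in the experiments of [1], the ratio $C/C_0$ is $52^{50}$. For $\alpha>1$ the rounding can still be removed under mild conditions (proof in Appendix B).

**Theorem 5 (Regret bound without rounding).** *In the setting of Theorem 4, with any $\alpha>\frac12$, suppose that the procedure is frugal or that $\Delta_{ij}\le0.485$ for all $(i,j)\in\mathcal Q$. Then with probability at least $1-\delta$, (3) holds for all $T\ge1$.*

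## 4 Regret Bounds for Top Cycle, Uncovered Set, Banks Set, and Copeland Set

We recall the four selection procedures of [1]. Where we allow an arbitrary choice, [1] sometimes prescribes a particular one, so our results include their versions. Given $\mathbf U$, let

$$D(i)=\{j:U_{ij}\ge\tfrac12\},\qquad B(i)=\{j\ne i:\text{ the pair } i,j\text{ is unresolved}\}.$$

To *challenge* an arm $a$ means to return $(a,b)$ for some $b\in B(a)$, or $(a,a)$ if $B(a)=\emptyset$.

**UCB-TC.** Take an inclusion-minimal nonempty set $A$ such that $U_{ij}\ge\frac12$ for all $i\in A$ and $j\notin A$. Challenge some $a\in A$.

**UCB-UC.** Take $a$ maximizing $y(i)=\sum_{j\in D(i)}(1+|D(j)|)$. Return $(a,a)$ if

$$\text{every } i\ne a \text{ has } U_{ia}<\tfrac12,\ \text{ or has } U_{ij}<\tfrac12 \text{ and } U_{ja}<\tfrac12 \text{ for some } j. \tag{4}$$

Otherwise return $(a,b)$ with $b\ne a$, taking $b\in B(a)$ if that set is nonempty.

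**UCB-BA.** Starting from any arm, build a sequence of distinct arms $j_1,\dots,j_s$ with $U_{j_\ell j_k}>\frac12$ for all $k<\ell$, until no arm can be appended. If $U_{j_kj_\ell}\ge\frac12$ for some $k<\ell$, return such a pair $(j_k,j_\ell)$. Otherwise return $(j_s,j_s)$.

**UCB-CO.** Challenge an arm $a$ maximizing $|D(a)\setminus\{a\}|$.

The next result contains Theorems 9, 11, 13 and 19 of [1] (proof in Appendix C).

**Theorem 6 (The four procedures are safe and frugal).** *Each procedure above is frugal and is safe for the corresponding tournament solution.*

Together with Theorem 5, this gives Corollaries 10, 12, 14 and 20 of [1] as published.

**Corollary 7 (Regret bounds for the four algorithms).** *For all $\mathbf P\in\mathcal P_K$, $\alpha>\frac12$ and $\delta\in(0,1]$, each of UCB-TC, UCB-UC, UCB-BA and UCB-CO satisfies (3) for all $T\ge1$ with probability at least $1-\delta$. This holds for any regret measure for its tournament solution.*

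## 5 An Example Where the Rounding Is Needed

In Algorithm 1 and Lemma 15 of [1], $N^t_{ij}$ excludes trial $t$, whereas in the proof of Theorem 8 there it includes trial $t$. One comparison per pair is therefore left uncounted. The following instance shows that this affects the statement.

Let $K=3$, $P_{12}=P_{13}=P_{23}=1$ and $\mathsf S=\mathrm{TC}$, so that $\mathsf S(\mathbf P)=\{1\}$. Let $r(1,1)=0$, and let $r(i,j)=1$ otherwise. Take $\alpha=4$ and $\delta=\frac12$. The procedure returns the first pair $i<j$ with $U_{ij}+U_{ji}\ge\frac32$. If there is none, it calls the top cycle procedure.

**Proposition 8 (Failure of the unrounded bound).** *This procedure is safe for $\mathrm{TC}$, and there are infinitely many $T$ at which (3) fails with probability one.*

The proof is in Appendix D.

## 6 Conclusion

The regret bound for UCB-TS follows from one supermartingale and a count of comparisons. The published inequality can fail only when $\alpha>1$, some comparison is nearly deterministic, and the procedure is not frugal. In particular, the regret bounds stated in [1] for its four algorithms all stand. We have not addressed the question, raised in [1], of whether the dependence on $K$ is optimal.

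## A Proof of Theorem 4

We use two textbook inequalities.

- **Hoeffding [11].** For $n\ge1$, the binomial probability $b(w;n,p)=\binom nw p^w(1-p)^{n-w}$ is at most $e^{-2n(w/n-p)^2}$. This is the one-sided tail bound, applied to a single term of the tail.
- **Ville [12].** If $(M_t)_{t\ge1}$ is a nonnegative supermartingale with constant $M_1>0$, then with probability at least $1-\delta$ we have $M_t\le M_1/\delta$ for all $t$.

**Lemma 9.** *For any selection procedure, the following event $\mathcal E$ has probability at least $1-\delta$: for all $t\ge1$ and all $i\ne j$ with $n=N^{t+1}_{ij}\ge1$,*

$$2n\Big(\frac{W^{t+1}_{ij}}n-P_{ij}\Big)^2\le\ln\frac{tK^2}{\delta}. \tag{5}$$

PROOF. With the convention $0^0=1$, let

$$M_t=\sum_{i<j}\frac1{(N^t_{ij}+1)\;b(W^t_{ij};N^t_{ij},P_{ij})},\qquad\text{so that } M_1=\binom K2\le\frac{K^2}2 .$$

Condition on the past and on the pair selected. Comparing an arm with itself changes nothing. Comparing $i<j$, with current counts $n,w$ and with $p=P_{ij}$, changes only their summand, which is multiplied by

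$$\frac{w+1}{(n+2)\,p}\ \text{ with probability } p,\qquad \frac{n-w+1}{(n+2)(1-p)}\ \text{ with probability } 1-p .$$

This factor has mean $1$. If $p\in\{0,1\}$, the impossible outcome is omitted and the mean is at most $1$. Thus $M_t$ is a nonnegative supermartingale, and with probability at least $1-\delta$ it never exceeds $K^2/(2\delta)$.

On that event, take $i<j$, $n=N^{t+1}_{ij}\in[1,t]$, $w=W^{t+1}_{ij}$ and $p=P_{ij}$. Then

$$e^{2n(w/n-p)^2}\le\frac1{b(w;n,p)}\le(n+1)M_{t+1}\le\frac{tK^2}\delta .$$

The left side of (5) is unchanged when $i$ and $j$ are exchanged. □

PROOF OF THEOREM 4. Assume $\mathcal E$. Since $\mathcal R_1\le1\le C_0$, we may take $T\ge2$. Call trial $t$ *valid* if $\mathbf U^t\ge\mathbf P$.

*Invalid trials.* Trial 1 is valid. If $t\ge C_0$, the right side of (5) is at most $2\alpha\ln t$. Each empirical frequency is then within $\sqrt{\alpha\ln t/n}$ of $P_{ij}$, so trial $t+1$ is valid. Hence at most $C_0$ trials are invalid, and their total regret is at most $C_0$.

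*Valid trials.* By the identical-arms condition, a valid trial with positive regret compares, in some order, a pair $(i,j)\in\mathcal Q$. Fix this pair and put $L=4\alpha\ln T/\Delta_{ij}^2>0$. Suppose it is compared on a valid trial $t+1\le T$, and let $n=N^{t+1}_{ij}$. Either $n=0$, or (1) and the distinct-arms condition give $2\sqrt{\alpha\ln t/n}\ge\Delta_{ij}$. In both cases $n<L$. Each comparison of the pair increases $n$, so there are at most $\lceil L\rceil$ such trials. Summing over $\mathcal Q$ proves (2).

If $\alpha\le1$, then $C\ge2C_0\ge C_0+K^2$. The ceilings in (2) add less than $K^2$, so (3) follows. □

## B Proof of Theorem 5

PROOF. Assume $\mathcal E$. Since $\mathcal R_T\le T$, we may take $T>C$, so that $T^{2\alpha-1}>2K^2/\delta$. With $\lambda=\alpha\ln T$, this reads

$$\ln\frac{TK^2}\delta<2\lambda-\ln2 . \tag{6}$$

In particular $2\lambda>\ln 8$, so $\lambda>1$.

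Consider a valid trial $t+1\le T$ on which a pair in $\mathcal Q$ is compared. Let $\Delta$ be its margin, $n$ its current count, and $\mathbf U=\mathbf U^{t+1}$. By the count in Appendix A, it suffices to improve $n<L$ to $n+1\le L=4\lambda/\Delta^2$. This is clear for $n=0$, so let $n\ge1$.

*The pair is unresolved.* Name its arms so that $P_{ij}=\frac12-\Delta$, and put $d=W^{t+1}_{ij}/n-P_{ij}$. From $U_{ij}\ge\frac12$ we get $\Delta\le d+\sqrt{\lambda/n}$. By (5) and (6),

$$n\Delta^2\le2nd^2+2\lambda\le4\lambda-\ln2\le4\lambda-\Delta^2,$$

as required.

*The pair is not unresolved.* Then the procedure is not frugal, so $\Delta^2\le0.485^2<4/17$. Name the arms so that $U_{ij}<\frac12$, which implies $j\succ i$. Form $\mathbf P'$ from $\mathbf P$ by raising $P_{ji}$ to $\min(1,U_{ji})$ and lowering $P_{ij}$ by the same amount. Then $\mathbf P'\le\mathbf U$. The relation $\succ$ is unchanged, so $\mathsf S(\mathbf P')=\mathsf S(\mathbf P)$. The distinct-arms condition for $\mathbf P'$ gives

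$$U_{ij}+U_{ji}\ge\tfrac12+\min(1,U_{ji}).$$

Because $U_{ij}<\frac12$, the minimum must equal $1$. Now (1) gives $n\le16\lambda$, and so $n+1\le17\lambda\le L$. □

## C Proof of Theorem 6

The top cycle and Banks arguments are essentially those of [1]. The uncovered set argument adapts Landau's proof that an arm of maximal score reaches every other arm in at most two steps [13].

PROOF. Fix $\mathbf P\le\mathbf U$. An unresolved pair with $i\succ j$ satisfies $U_{ij}+U_{ji}\ge P_{ij}+\frac12=1+\Delta_{ij}$. Thus frugality implies the distinct-arms condition. The procedures for TC, BA and CO are frugal by construction. It remains to check frugality for UC and the identical-arms condition for all four.

Each set $D(i)$ contains $i$ and every arm that $i$ beats. Moreover, if $B(a)=\emptyset$, then for all $j\ne a$,

$$j\in D(a)\iff U_{ja}<\tfrac12\iff a\succ j . \tag{7}$$

*Top cycle.* Suppose $(a,a)$ is returned and $a\notin\mathrm{TC}(\mathbf P)$. Every $c\in\mathrm{TC}(\mathbf P)$ beats $a$, so $c\notin D(a)$ by (7), and hence $c\in A$. Thus $\mathrm{TC}(\mathbf P)\subsetneq A$. But $\mathrm{TC}(\mathbf P)$ has the property defining $A$, which contradicts minimality.

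*Uncovered set.* If (4) holds, every $i\ne a$ satisfies $a\succ i$ or $a\succ j\succ i$ for some $j$. So no arm covers $a$.

Now suppose (4) fails at $i=c$ and $B(a)=\emptyset$. Then $U_{ca}\ge\frac12$, so $a\in D(c)$, and $c\notin D(a)$ by (7). Every $j\in D(a)\setminus\{a\}$ has $U_{ja}<\frac12$, so the failure of (4) forces $j\in D(c)$. Hence $D(a)\subsetneq D(c)$ and $y(c)>y(a)$, contrary to the choice of $a$. Therefore $B(a)\ne\emptyset$ whenever (4) fails, and the procedure is frugal.

*Banks set.* If $(j_s,j_s)$ is returned, then $j_\ell\succ j_k$ for all $k<\ell$. Extend $\{j_1,\dots,j_s\}$ to a maximal acyclic set. A top element other than $j_s$ would be a new arm beating all of $j_1,\dots,j_s$, and it could have been appended. So $j_s\in\mathrm{BA}(\mathbf P)$.

*Copeland set.* If $(a,a)$ is returned, then by (7) the arm $a$ beats exactly $|D(a)|-1$ arms. Any arm $i$ beats at most $|D(i)|-1\le|D(a)|-1$ arms. So $a\in\mathrm{CO}(\mathbf P)$. □

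## D Proof of Proposition 8

PROOF. Safety follows from Theorem 6 and the fact that no margin exceeds $\frac12$. In this instance $C=(270/7)^{1/7}<2$, so the right side of (3) is less than $2+3\cdot64\ln T$.

By (1), a pair with count $n$ satisfies $U^{t+1}_{ij}+U^{t+1}_{ji}\ge\frac32$ exactly when $n\le64\ln t$. This also holds for $n=0$. For a positive integer $m$, set

$$t_0=\lceil e^{m/64}\rceil,\qquad T=t_0+3(m+1).$$

As $m\to\infty$ we have $64\ln T-m\to0$. Take any $m$ large enough that $64\ln T\le m+\frac13$.

On each of the $3(m+1)$ trials $t_0+1,\dots,T$, the pairs meeting the threshold $\frac32$ are exactly those with count at most $m$. One of them is compared whenever one exists. So by the end of trial $T$, each of the three pairs has been compared at least $m+1$ times. Therefore

$$\mathcal R_T\ge3m+3\ge2+3\cdot64\ln T,$$

and (3) fails. □
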